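# A short proof of the uniform bound for weighted areas under the ROC curve

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the uniform bound of Maurer and Pontil for weighted areas under the ROC curve. It uses only classical symmetrization, Gaussian comparison and the bounded difference inequality. The resulting bound has smaller constants, has no logarithm of the sample size, and holds simultaneously for all weights of bounded variation. The original statement needs a correction when scores are tied, which is also supplied.

## 1 Introduction

A weighted area under the ROC curve evaluates a score function by averaging its true positive rate over the false positive rates, with a weight function $W$. A constant weight gives the AUC, and the indicator of an interval gives the partial AUC (pAUC). The main result of Maurer and Pontil [12, Theorem 3] bounds the estimation error for Lipschitz $W$, uniformly over a class of score functions, in terms of the Gaussian complexity of the class.

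Their proof rests on a symmetrization theorem for nonlinear statistics [11]. To apply it they estimate first and mixed second differences of the area in three probability metrics, and they embed the labeled scores in the real line. The bias and the random label frequencies each need a further argument.

Our first contribution is a proof which needs none of these steps. Every Lipschitz weight is a signed mixture of step weights. For a step weight the area is an ordinary mean in the positive examples, and a minimum of ordinary means in the negative examples. The integrands of both means satisfy the same Lipschitz inequality, so one Gaussian comparison handles both. This gives Theorem 3.

Our second contribution concerns ties. The weighted area is written in two ways in [12]: one formula defines it, and another is used in the proofs. The two differ when scores have atoms. For the formula used in the proofs, we obtain the published bound with no additional assumption and with smaller constants. For the defining formula the published bound is false in general (Proposition 2). We prove it with an additional term for ties, and exactly as published when ties are absent or rare (Corollary 4).

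### 1.1 Related work

The minimum formula for step weights is that of Rockafellar and Uryasev [16] for the conditional value at risk. Mixtures of such functionals are familiar from the theory of risk measures [1, 6]. Lee, Park and Shin [8] derived uniform bounds for one-sample risks by adding the minimization variable to the function class, and we borrow this idea. It is applied to L-statistics with a step weight in [13], where Lipschitz weights are treated separately.

For the pAUC, a VC bound is given in [15]. The minimum formula is used for optimization in [18], and for generalization bounds in [17], where the squared loss permits a reduction to single instances. Two-sample rank processes are studied in [3].

Our use of Jensen's inequality is in the spirit of the averaging argument for U-processes in [4]. A Gaussian comparison like that of Lemma 7 is the last step in the proof of the theorem of [11]; here it is applied directly to ordinary means. Apart from the argument in [12], we know of no proof of the bound for general Lipschitz weights, surrogates and function classes.

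### 1.2 Notation

We write $t_+=\max\{t,0\}$, $H=\mathbf 1_{(0,\infty)}$ and $\nu\psi=\int\psi\,d\nu$, and $\delta_x$ is the point mass at $x$. For a function $W$ on $[0,1]$, let $\|W\|_V$ be $|W(1)|$ plus the total variation of $W$. Then
$$\|W\|_V\le\|W\|_\infty+\|W\|_{Lip}.$$

Let $\mu$ be a law on $\mathcal X\times\{0,1\}$ giving positive mass to both labels, and let $P_y$ be the law of the instance given the label $y$. For an iid sample $(X_i,Y_i)_{i\le n}$ from $\mu$ put
$$S_y=\{i:Y_i=y\},\quad n_y=|S_y|,\quad \hat\mu(y)=\frac{n_y}{n},\quad \hat P_y=\frac1{n_y}\sum_{i\in S_y}\delta_{X_i},\quad m=\min\{\hat\mu(0),\hat\mu(1)\}.$$

Throughout, $\mathcal H$ is a nonempty class of real functions on $\mathcal X$ with finite Gaussian complexity
$$G(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^n\gamma_ih(X_i),$$
where $\gamma_0,\gamma_1,\dots$ are independent standard normal variables, independent of the sample. As usual, functions and suprema are assumed measurable.

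## 2 Weighted areas under the ROC curve

Fix a nondecreasing function $\ell:\mathbb R\to[0,1]$. For a score function $h$, and laws $P$ and $Q$ of negative and positive instances, let
$$F(t)=P\{h\le t\},\qquad q(u)=\inf\{t:F(t)\ge u\},\qquad \phi(t)=\int\ell(h(x')-t)\,dQ(x').$$
If $\ell=H$, then $\phi(q(u))$ is the height of the ROC curve at false positive rate $1-u$. The weighted area is therefore
$$\Phi_{W,h}(P,Q)=\int_0^1\phi(q(u))\,W(u)\,du. \tag{1}$$
Equivalently $\Phi_{W,h}=\int\phi\,d(K\circ F)$, where $K$ is a primitive of $W$. Up to normalization this is formula (5) in Appendix D of [12], from which the Lipschitz estimates of that paper are derived. The defining formula (1) of [12] is instead
$$f_{W,h}(P,Q)=\int\phi(t)\,W(F(t))\,dF(t)=\int_0^1\phi(q(u))\,W\big(F(q(u))\big)\,du. \tag{2}$$

Outside the jumps of $F$ we have $F(q(u))=u$, and a jump of size $p$ contributes $p^2/2$ to $\int_0^1|F(q(u))-u|\,du$. Hence
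$$|f_{W,h}(P,Q)-\Phi_{W,h}(P,Q)|\le\tfrac12\|W\|_{Lip}\,\kappa_h(P),\qquad\text{where }\kappa_h(P)=\sum_tP\{h=t\}^2. \tag{3}$$
The number $\kappa_h(P)$ is the probability that two independent negative scores are tied.

We abbreviate the arguments $(P_0,P_1)$ and $(\hat P_0,\hat P_1)$ to $\mu$ and $\hat\mu$.

### 2.1 Estimation

For a single score function, ties cause no difficulty. The following result implies Theorem 2 of [12]. It is included for completeness, is proved in Appendix A, and is not used for the uniform bound.

**Theorem 1** *Fix $h$, a Lipschitz weight $W\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, if $m>0$ then*
$$|f_{W,h}(\hat\mu)-f_{W,h}(\mu)|\le\big(\|W\|_{Lip}+2\|W\|_\infty\big)\sqrt{\frac{\ln(6/\delta)}{2mn}}.$$

### 2.2 Uniform bounds

From now on $L=\|\ell\|_{Lip}<\infty$. Theorem 3 of [12] states that, with probability at least $1-\delta$, the event $A_\delta=\{m>\sqrt{2\ln(4/\delta)/n}\}$ implies that the estimation error of every $h\in\mathcal H$ is at most
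$$B=\frac{8\sqrt{2\pi}\,L\,(\|W\|_\infty+\|W\|_{Lip})}{\hat\mu(0)^2\hat\mu(1)}\,\frac{G(\mathcal H)}n+\frac{\|W\|_{Lip}+10\|W\|_\infty}{m^2}\sqrt{\frac{4\ln(16n/\delta)}n}.$$

For formula (2) this cannot hold without qualification. An arbitrarily small change of the scores can create ties and alter (2) by a constant, at almost no cost in Gaussian complexity. Appendix B proves the following.

**Proposition 2** *Let $W(t)=\ell(t)=\min\{t_+,1\}$ and $\delta\in(0,1)$. For every $n$ there are a finite set $\mathcal X$, a law $\mu$ and a finite class $\mathcal H\subseteq[0,2]^{\mathcal X}$ such that, with probability tending to one as $n\to\infty$, the event $A_\delta$ occurs and $\sup_{h\in\mathcal H}|f_{W,h}(\hat\mu)-f_{W,h}(\mu)|>B$.*

The area (1) does not have this defect, and our main result makes no assumption about ties.

**Theorem 3** *Let $\ell:\mathbb R\to[0,1]$ be nondecreasing and $L$-Lipschitz, and let $\delta\in(0,1)$. With probability at least $1-\delta$, if $m>0$ then for all $W$ of bounded variation*
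$$\sup_{h\in\mathcal H}|\Phi_{W,h}(\hat\mu)-\Phi_{W,h}(\mu)|\le\frac{\|W\|_V}{\hat\mu(0)\hat\mu(1)}\left(\frac{2\sqrt{2\pi}\,L\,G(\mathcal H)}n+\sqrt{\frac{\ln(16/\delta)}n}\right).$$

Since $\hat\mu(0)\hat\mu(1)\ge m^2$, a termwise comparison shows that the right hand side is at most $B/2$ for Lipschitz $W$. Together with (3) this gives the bound of [12].

**Corollary 4** *Let $W$ be Lipschitz. With probability at least $1-\delta$, if $m>0$ (in particular if $A_\delta$ occurs), then for all $h\in\mathcal H$*

*(i)* $\;|\Phi_{W,h}(\hat\mu)-\Phi_{W,h}(\mu)|\le B/2$;

*(ii)* $\;|f_{W,h}(\hat\mu)-f_{W,h}(\mu)|\le B/2+\tfrac12\|W\|_{Lip}\big(\kappa_h(P_0)+\kappa_h(\hat P_0)\big)$.

**Remarks.**

1. The right hand side of (ii) is at most $B$ whenever
$$\kappa_h(P_0)+\kappa_h(\hat P_0)\le \frac{2}{m^2}\sqrt{\frac{\ln(16n/\delta)}n}.$$
Without ties $\kappa_h(P_0)=0$ and $\kappa_h(\hat P_0)=1/n_0\le1/(mn)$, so the condition holds. By Proposition 2 the tie term cannot be omitted in general.

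2. The weights $W=\mathbf 1_{[a,b]}$ of the pAUC have $\|W\|_V\le2$, so Theorem 3 applies to them without smoothing. If $\ell\le H$, it gives a lower bound on the true pAUC of a learned score function. This is compatible with the inconsistency example in [12, Proposition 1], which concerns formula (2) at an atom.

## 3 Proofs

The proof of Theorem 3 uses three textbook facts.

* *Symmetrization* [7, Lemma 6.3 and (4.8)]. If $U_1,\dots,U_k$ are iid with law $\nu$ and empirical measure $\hat\nu$, and $\Psi$ is a uniformly bounded class of functions, then
$$\mathbb E\sup_{\psi\in\Psi}(\hat\nu-\nu)\psi\le\frac{\sqrt{2\pi}}k\,\mathbb E\sup_{\psi\in\Psi}\sum_{i=1}^k\gamma_i\psi(U_i).$$

* *The Sudakov–Fernique inequality* [2, Theorem 13.3]. If two centered separable Gaussian processes on the same index set satisfy $\mathbb E(\Omega_s-\Omega_t)^2\le\mathbb E(\Xi_s-\Xi_t)^2$ for all $s,t$, then $\mathbb E\sup_t\Omega_t\le\mathbb E\sup_t\Xi_t$.

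* *The bounded difference inequality* [14]. If a function $Z$ of $n$ independent variables changes by at most $1/n$ when one variable is replaced, then $\Pr\{Z>\mathbb EZ+t\}\le e^{-2nt^2}$ for $t>0$.

### 3.1 Reduction to step weights

For $a\in[0,1]$ let $\Phi_{a,h}$ be the area (1) with $W=\mathbf 1_{[0,a]}$. Its values lie in $[0,1]$. For a sign $\sigma=\pm1$ define
$$D_{a,h}=n_0n_1\big(\Phi_{a,h}(\hat\mu)-\Phi_{a,h}(\mu)\big),\qquad Z_\sigma=\frac1{n^2}\sup_{a\in[0,1],\,h\in\mathcal H}\sigma D_{a,h},$$
with $D_{a,h}=0$ if $n_0n_1=0$. Because of the factor $n_0n_1$, the label frequencies need no separate treatment.

**Proposition 5** *(i) Replacing one labeled example changes $Z_\sigma$ by at most $1/n$.*

*(ii)* $\;\mathbb EZ_\sigma\le2\sqrt{2\pi}\,L\,G(\mathcal H)/n+1/\sqrt n$.

**Proof.** (Theorem 3) By Proposition 5 and the bounded difference inequality, with probability at least $1-\delta$ both signs satisfy
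$$Z_\sigma\le\frac{2\sqrt{2\pi}\,L\,G(\mathcal H)}n+\frac{1+\sqrt{\ln(2/\delta)/2}}{\sqrt n}.$$
The last numerator is at most $\sqrt{2+\ln(2/\delta)}\le\sqrt{\ln(16/\delta)}$.

A function of bounded variation can be written almost everywhere as $W(u)=\rho([u,1])$, where $\rho$ is a signed measure on $[0,1]$ of total variation at most $\|W\|_V$. (For Lipschitz $W$ take $\rho=W(1)\delta_1-W'(a)\,da$.) Fubini's theorem gives $\Phi_{W,h}=\int\Phi_{a,h}\,d\rho(a)$, so for all $W$ and $h$
$$\hat\mu(0)\hat\mu(1)\,|\Phi_{W,h}(\hat\mu)-\Phi_{W,h}(\mu)|\le\|W\|_V\max_\sigma Z_\sigma.\qquad∎$$

### 3.2 Two representations and a Gaussian comparison

For a law $\nu$ on $\mathcal X$ and $a,c\in[0,1]$ define the $[0,1]$-valued functions
$$\alpha^\nu_{a,h}(x)=\Phi_{a,h}(\nu,\delta_x),\qquad\beta^\nu_{c,h}(x)=\Big(\int\ell(h(x')-h(x))\,d\nu(x')-c\Big)_+.$$

**Lemma 6** *For all laws $P$ and $Q$,*
$$\Phi_{a,h}(P,Q)=Q\,\alpha^P_{a,h}=\min_{c\in[0,1]}\big(ac+P\,\beta^Q_{c,h}\big). \tag{4}$$
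*Both $\psi=\alpha^\nu$ and $\psi=\beta^\nu$ satisfy, for $b,c\in[0,1]$ and $g,h\in\mathcal H$,*
$$|\psi_{c,h}(x)-\psi_{b,g}(x)|\le|c-b|+L\,|h(x)-g(x)|+L\,\nu|h-g|. \tag{5}$$

**Proof.** The first equality holds because $\phi$ is linear in $Q$. The function $r=\phi\circ q$ is nonincreasing on $(0,1)$ with values in $[0,1]$. For every $c$,
$$\int_0^ar(u)\,du\le ac+\int_0^1(r(u)-c)_+\,du=ac+P\,\beta^Q_{c,h}.$$
Equality holds at $c=r(a)$, where we set $r(0)=1$ and $r(1)=0$. This proves (4).

For $\beta^\nu$, inequality (5) is immediate from the definition. For $\alpha^\nu$, formula (4) gives
$$\alpha^\nu_{a,h}(x)=\min_{c\in[0,1]}\Big(ac+\int\big(\ell(h(x)-h(x'))-c\big)_+\,d\nu(x')\Big).$$
Replacing $(a,h)$ by $(b,g)$ changes each expression under the minimum by at most $|a-b|+L|h(x)-g(x)|+L\,\nu|h-g|$. ∎

Let $\mathbf Y=(Y_1,\dots,Y_n)$ and $G_{\mathbf Y}=\mathbb E[\sup_h\sum_{i=1}^n\gamma_ih(X_i)\mid\mathbf Y]$. Then $G_{\mathbf Y}\ge0$ and $\mathbb EG_{\mathbf Y}=G(\mathcal H)$. Given $\mathbf Y$, the $X_i$ are independent with laws $P_{Y_i}$.

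**Lemma 7** *Fix labels with $n_0n_1>0$. Let $\{y,z\}=\{0,1\}$, and let $\psi$ be one of $\pm\alpha^{\hat P_z}$, $\pm\beta^{\hat P_z}$. Then*
$$\frac{n_0n_1}{n^2}\,\mathbb E\Big[\sup_{c,h}\,(\hat P_y-P_y)\psi_{c,h}\,\Big|\,\mathbf Y\Big]\le\sqrt{\frac{\hat\mu(z)}2}\left(\frac{2\sqrt{2\pi}\,L\,G_{\mathbf Y}}n+\frac1{\sqrt n}\right).$$

**Proof.** First fix the whole sample. For $g,h\in\mathcal H$ put $d_y=\big(\sum_{i\in S_y}(h-g)(X_i)^2\big)^{1/2}$, and likewise $d_z$, so that $\hat P_z|h-g|\le d_z/\sqrt{n_z}$. By (5), the triangle inequality and Cauchy–Schwarz,
$$
\begin{aligned}
\sum_{i\in S_y}(\psi_{c,h}-\psi_{b,g})(X_i)^2&\le\Big(\sqrt{n_y}\,|c-b|+L\,d_y+L\sqrt{n_y/n_z}\;d_z\Big)^2\\
&\le2n_y(c-b)^2+\frac{2L^2n}{n_z}\,(d_0^2+d_1^2).
\end{aligned}
$$
The last expression is the mean squared increment of the Gaussian process
$$\Xi_{c,h}=\sqrt{2n_y}\;c\,\gamma_0+L\sqrt{2n/n_z}\,\sum_{i=1}^n\gamma_ih(X_i).$$
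Apply the Sudakov–Fernique inequality and average over the instances. Since $\mathbb E\sup_{c\in[0,1]}c\gamma_0=1/\sqrt{2\pi}$, we get
$$\mathbb E\Big[\sup_{c,h}\sum_{i\in S_y}\gamma_i\psi_{c,h}(X_i)\,\Big|\,\mathbf Y\Big]\le\sqrt{n_y/\pi}+L\sqrt{2n/n_z}\;G_{\mathbf Y}.$$

The functions $\psi_{c,h}$ depend on the sample only through $(X_j)_{j\in S_z}$. Conditioning on these instances and symmetrizing in the others bounds the left hand side of the lemma by
$$\frac{\sqrt{2\pi}\,n_z}{n^2}\Big(\sqrt{n_y/\pi}+L\sqrt{2n/n_z}\;G_{\mathbf Y}\Big)=\sqrt{\frac{\hat\mu(z)}2}\left(\sqrt{\frac{4\hat\mu(0)\hat\mu(1)}n}+\frac{2\sqrt{2\pi}\,L\,G_{\mathbf Y}}n\right).$$
Finally $4\hat\mu(0)\hat\mu(1)\le1$. ∎

### 3.3 Proof of Proposition 5

(i) Fix $a$ and $h$, and put $\theta=\Phi_{a,h}(\mu)\in[0,1]$. By (4),
$$n_0n_1\Phi_{a,h}(\hat\mu)=n_0\sum_{i\in S_1}\alpha^{\hat P_0}_{a,h}(X_i)=n_1\min_{c\in[0,1]}\sum_{j\in S_0}\big(ac+\beta^{\hat P_1}_{c,h}(X_j)\big).$$
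All summands lie in $[0,1]$, because $\beta_{c,h}\le1-c$. Empty sums are zero.

Add one example to a sample of size $n-1$, and let $k$ be the number of examples with the opposite label. If $k=0$, then $D_{a,h}$ stays zero. Otherwise $n_0n_1$ increases by $k$, and the displayed quantity increases by an amount in $[0,k]$. To see this, use the first sum for a positive example and the second for a negative one. In every case the change of $D_{a,h}$ lies in $[-n\theta,\,n(1-\theta)]$, an interval of length $n$.

Two samples which differ in one example arise by such additions to the same sample. Their values of $D_{a,h}$ therefore differ by at most $n$, and their values of $Z_\sigma$ by at most $1/n$.

(ii) Fix labels with $n_0n_1>0$, and let $\mathbb E_1$ integrate over the positive instances only. By linearity in the second argument, $\mathbb E_1\Phi_{a,h}(P,\hat P_1)=\Phi_{a,h}(P,P_1)$ for both $P=P_0$ and $P=\hat P_0$. Therefore
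$$\Phi_{a,h}(\hat\mu)-\Phi_{a,h}(\mu)=(\hat P_1-P_1)\alpha^{\hat P_0}_{a,h}+\mathbb E_1\big[\Phi_{a,h}(\hat P_0,\hat P_1)-\Phi_{a,h}(P_0,\hat P_1)\big].$$
A difference of minima is at most the supremum of the differences, so (4) gives
$$\sup_{a,h}\sigma\big(\Phi_{a,h}(\hat\mu)-\Phi_{a,h}(\mu)\big)\le\sup_{a,h}\sigma(\hat P_1-P_1)\alpha^{\hat P_0}_{a,h}+\mathbb E_1\sup_{c,h}\sigma(\hat P_0-P_0)\beta^{\hat P_1}_{c,h}.$$
Apply Lemma 7 to both terms. Since $\sqrt{\hat\mu(0)/2}+\sqrt{\hat\mu(1)/2}\le1$,
$$\mathbb E[Z_\sigma\mid\mathbf Y]\le\frac{2\sqrt{2\pi}\,L\,G_{\mathbf Y}}n+\frac1{\sqrt n}.$$
This also holds if $n_0n_1=0$, where $Z_\sigma=0$. Averaging over the labels completes the proof. ∎

## 4 Conclusion

The uniform estimation of weighted areas under the ROC curve does not require the theory of nonlinear empirical processes. One scalar parameter accounts for the dependence on ranks, and what remains are ordinary means. When the area is written with quantiles, bounded variation of the weight suffices, which covers the pAUC directly.

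# Appendix

## A Proof of the bound for a single function, Theorem 1

Condition on labels with $m>0$. Let $F,\phi$ belong to $(P_0,P_1)$, and let $\hat F,\hat\phi$ belong to $(\hat P_0,\hat P_1)$. Then
$$f_{W,h}(\hat\mu)-f_{W,h}(\mu)=\int\hat\phi\,\big(W(\hat F)-W(F)\big)\,d\hat F+\int\hat\phi\,W(F)\,d(\hat F-F)+\int(\hat\phi-\phi)\,W(F)\,dF.$$
Put $t=\sqrt{\ln(6/\delta)/(2mn)}$.

The first term is at most $\|W\|_{Lip}\|\hat F-F\|_\infty$ in absolute value. The Dvoretzky–Kiefer–Wolfowitz inequality [9, 10] gives $\Pr\{\|\hat F-F\|_\infty>t\}\le2e^{-2n_0t^2}\le\delta/3$.

Given the positive instances, the second term is the deviation from its expectation of a mean of $n_0$ iid variables in $[0,\|W\|_\infty]$. The third term is such a deviation for $n_1$ variables. By Hoeffding's inequality [5], each exceeds $\|W\|_\infty t$ in absolute value with probability at most $2e^{-2mnt^2}=\delta/3$. A union bound finishes the proof. ∎

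## B Proof of the counterexample, Proposition 2

Let $\mathcal X=\{0,1,\dots,2n\}$, let the two labels be equally likely, let $P_1=\delta_0$, and let $P_0$ be uniform on $\{1,\dots,2n\}$. For every $n$-element subset $T\subset\{1,\dots,2n\}$ define
$$h_T(0)=2,\qquad h_T(x)=0\ \text{ for }x\in T,\qquad h_T(x)=1/n\ \text{ otherwise}.$$
Let $\mathcal H$ consist of these functions. Any two of them differ by at most $1/n$ at every point, so $G(\mathcal H)\le\sum_{i=1}^n\mathbb E|\gamma_i|/n\le1$.

The positive score exceeds every negative score by at least $1$, so $\phi=1$ at all negative scores. Hence for every $T$
$$f_{W,h_T}(\mu)=\tfrac12W(\tfrac12)+\tfrac12W(1)=\tfrac34.$$

If $m>0$, choose $T$ to contain all negative instances of the sample. Their scores are then all tied, so $f_{W,h_T}(\hat\mu)=W(1)=1$, and the uniform error is at least $1/4$.

The event $m\ge1/3$ has probability tending to one. For large $n$ it implies both $A_\delta$ and $B<1/4$. ∎
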